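# Positive Almost-Sure Termination in Context – The Complexity of Removing a Dead Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when two probabilistic programs with bounded nondeterministic choice can replace each other without affecting positive almost-sure termination (PAST) under deterministic, history-dependent schedulers. Majumdar and Sathiyanarayana showed that PAST of a closed program is $\Pi^1_1$-complete, can be certified with countable ordinals, and reduces to termination with unbounded nondeterminism. We show that none of these results extends to program equivalence when contexts may use one coin of arbitrary real bias: this equivalence is $\Pi^1_2$-complete.

Hardness holds for programs with finite control and two append-only registers. It holds even when the two programs differ only by a *dead loop*, which tosses a fair coin until it lands heads and changes no variable. If contexts have no real coin, deciding whether the dead loop matters is $\Sigma^1_1$-complete. Two registers are necessary for $\Pi^1_2$-hardness of the dead-loop problem, since with one it is arithmetical.

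The proof shows that PAST can observe the infinite behaviour of a program that stops after an expected constant number of steps. We embed inclusion of two-tape Büchi automata into refinement between programs that all have the same expectation transformer.

## 1 Introduction

Probabilistic programs can branch in two ways. In $P_1\oplus_p P_2$ a coin selects the branch. In $P_1\,\square\,P_2$ the branch is selected by an adversary, the *scheduler*, which knows the history of the execution.

Three notions of termination are standard. A program is *almost-surely terminating* (AST) if it halts with probability one under each scheduler. It is *positively* so (PAST) if each scheduler gives a finite expected runtime. It is *boundedly* so (BAST) if these expected runtimes have a common finite bound.

AST and BAST are arithmetical [10, 13]. Majumdar and Sathiyanarayana [13] proved that PAST is $\Pi^1_1$-complete. They gave a normal form and a sound and complete proof rule for it, using ordinals below $\omega_1^{CK}$. They also observed that probabilities can be compiled away: every program can be translated into one with unbounded nondeterminism that terminates exactly when the original is PAST.

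These results concern whole programs. Modular verification and compilation ask whether one fragment can replace another in every context. The simplest instance involves the dead loop

$$D\;\triangleq\;\texttt{repeat}\ \{\ \texttt{skip}\ \oplus_{1/2}\ \texttt{break}\ \}.$$

It changes no variable and takes constant expected time. The programs $Q$ and $D;Q$ are BAST in exactly the same contexts. They need not be PAST in the same contexts, because the scheduler sees the coins of $D$.

In this paper, we determine how hard it is to tell. Following McIver and Morgan [15], we allow real probabilities, although only in contexts and only for one coin. The problem is then $\Pi^1_2$-complete, a full level above PAST. Without the real coin it is $\Sigma^1_1$-complete, so it still does not reduce to PAST.

The hard programs do almost no computation. They are *printers*: they have finite control, append digits to registers that they never test, and have bounded expected runtime.

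Our main results are the following.

1. For contexts with one real coin, PAST-refinement, PAST-equivalence, and the equivalence of $Q$ with $D;Q$ are $\Pi^1_2$-complete. For contexts without it, the last problem is $\Sigma^1_1$-complete. Both lower bounds hold for two-register printers.
2. Every two-tape Büchi automaton $\mathcal A$ yields a printer $Q_{\mathcal A}$ such that, for contexts with a real coin, refinement between these printers is language inclusion.
3. Equivalence for such contexts has no sound and complete proof rule with countable certificates and $\Sigma^1_2$ premises. It has no computable, fully abstract translation into unbounded nondeterminism.
4. For one-register printers, the equivalence of $Q$ with $D;Q$ in such contexts is arithmetical.

## 2 A Dead Loop: PAST Observes Infinite Behaviour

We first illustrate the argument. The following program, Bet, is a variant of the usual example separating PAST from BAST [3, 13].

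```
x := 1
repeat { goto ok  □  (x := 10*x  ⊕½  goto fail) }
fail: x := 0
ok:
```

A scheduler either never stops, or bets on a number $n$ and obtains $x=10^n$ with probability $2^{-n}$. Follow Bet by a loop that counts $x$ down to zero. A bet on $n$ gives expected runtime $\Theta(5^n)$, so the composition is PAST.

Now put $D$ in front. It ends after exactly $k$ tosses with probability $2^{-k}$, and the scheduler can then bet on $k$. The expected runtime is at least $\sum_k 2^{-k}5^k=\infty$. The dead loop lets a single scheduler place infinitely many bets.

A program can also provide such opportunities itself. Suppose it prints zeros and ones chosen by the scheduler, failing with probability $1/2$ at each digit. After each 1 it tosses another coin. On heads, the scheduler completes the word as it likes and stops. On tails, printing continues. The scheduler thus follows an infinite word and places one bet after each 1.

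Fix an infinite word $w$. Let the continuation take $8^n$ steps on the prefix of $w$ of length $n$, and constant time on other outputs. If $w$ has infinitely many ones, following $w$ gives infinite expected runtime. Otherwise only finitely many bets can land on prefixes of $w$, and every scheduler has finite expected runtime.

So PAST tests a Büchi condition on $w$, although the execution that prints $w$ has probability zero. We will show that, for programs of this kind, the dead loop is harmless exactly when *every* infinite output satisfies the condition.

## 3 Probabilistic Programs and their Equivalence

### 3.1 Program Model

We use the language pGCL of [13]. It has rational variables, assignments, sequencing, while loops, $\oplus_p$, and $\square$. Conditionals, local jumps, and choices among finitely many options are abbreviations. Their auxiliary variables have finite range, are hidden from other code, and count as part of the control location.

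A *state* consists of a location and a valuation. Initially all variables are zero. Each assignment, test, or choice takes one step, and every program takes at least one step. This differs from the step count in [13] by at most a constant factor.

A *scheduler* maps each finite sequence of past probabilistic and nondeterministic choices to a direction. A state $\sigma$ and a scheduler $f$ determine an execution tree, whose nodes have positive probabilities. Let $\mathrm{Time}(\sigma,f)$ be its expected runtime, and put
$$V(\sigma)=\sup_f \mathrm{Time}(\sigma,f).$$
The state $\sigma$ is PAST if $\mathrm{Time}(\sigma,f)<\infty$ for all $f$, and BAST if $V(\sigma)<\infty$. A program has these properties if its initial state does.

We use two elementary facts throughout. A state reachable from a PAST state is PAST. Schedulers can be chosen independently below pairwise incomparable nodes of an execution tree.

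### 3.2 Notions of Equivalence

**Definition 3.1 (Contexts).** A *context* $C$ is a program with any number of holes. It may use the choice $\oplus_\theta$ for one real number $\theta\in(0,1)$, its *bias*. It is *ordinary* if it does not. We write $C[P]$ for the result of filling the holes with $P$.

**Definition 3.2 (Refinement and equivalence).** For pGCL programs $P,Q$, write $P\preceq Q$ if $C[P]$ is PAST for every context $C$ such that $C[Q]$ is PAST. Write $P\equiv Q$ if $P\preceq Q$ and $Q\preceq P$. Put
$$\mathsf{Dead}=\{Q\mid Q\equiv D;Q\}.$$
Define $\mathsf{Dead}_0$ in the same way using only ordinary contexts.

A program is *fast* if its expected runtime is bounded over all initial valuations and schedulers. For a function $g$ from valuations to $[0,\infty]$, let $\mathrm{wp}_P(g)(\eta)$ be the supremum, over schedulers, of the expected final value of $g$ when $P$ starts in $\eta$. We call $\mathrm{wp}_P$ the *expectation transformer* of $P$.

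**Definition 3.3 (Samplers).** A *sampler* with registers $x_1,\dots,x_d$ is a fast program of the form $P';D$ that overwrites its registers with natural numbers, changes no other variable, and behaves independently of the initial valuation. Its *outcome* is the final tuple of register values.

A *cost* is any function $g:\mathbb N^d\to[0,\infty)$. Let $\mathbb E^P_f[g]$ be the expected cost of the outcome of a sampler $P$ under $f$. Define
$$\mathrm{Fin}(P)=\{g\mid \mathbb E^P_f[g]<\infty\text{ for all }f\},\qquad \mathrm{Bnd}(P)=\{g\mid \sup_f\mathbb E^P_f[g]<\infty\}.$$

Let $\Gamma=\{0,\dots,9\}$.

**Definition 3.4 (Printers).** A *printer* is a sampler given by a finite control graph. Each node is a nondeterministic choice, a fair coin, an assignment $x_i:=10x_i+a$ with $a\in\Gamma$, or one of two final nodes `ok` and `fail`. The printer sets its registers to 1 and walks through the graph. At `fail` it sets them to 0. After either final node it runs $D$.

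We identify the outcome of a printer with the tuple of words appended to its registers, or with $\bot$ if it fails. Prefixing $D$ amounts to adding one coin node with a self-loop.

### 3.3 Recursion-Theoretic Preliminaries

All classes are lightface, and completeness refers to computable many-one reductions. We write $\alpha|n$ for the prefix of $\alpha$ of length $n$. We use these standard facts [16].

* **(R1)** The classes $\Sigma^1_n$ and $\Pi^1_n$ are distinct and closed under number quantifiers. Every $\Pi^1_2$ set has the form $\{e\mid A_e=\emptyset\}$ for uniformly $\Pi^1_1$ classes $A_e\subseteq2^\omega$.
* **(R2)** From a $\Pi^1_1$ class $A\subseteq 2^\omega$ one can compute a decidable relation $S$ such that $\alpha\notin A$ iff $\exists\gamma\in\mathbb N^\omega\,\forall k\;S(\alpha|k,\gamma|k)$.
* **(R3)** (Novikov–Kondô–Addison.) Every nonempty $\Pi^1_1$ class contains an $\alpha$ such that $\{\alpha\}$ is $\Pi^1_1$. Every nonempty $\Sigma^1_2$ class has a $\Delta^1_2$ member.
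* **(R4)** (Kleene.) $\Pi^1_1$ is closed under existential quantification over hyperarithmetical functions.

## 4 The Complexity of Equivalence

**Theorem 4.1.** *The relations $\preceq$ and $\equiv$ and the set $\mathsf{Dead}$ are $\Pi^1_2$-complete. The set $\mathsf{Dead}_0$ is $\Sigma^1_1$-complete. All the lower bounds hold for comparing a two-register printer $Q$ with $D;Q$.*

We begin with three lemmas about replacing one program by another.

**Lemma 4.2.** *A state $\sigma$ at the entry of $D$ is PAST iff $V(\sigma)<\infty$.*

*Proof.* If $V(\sigma)=\infty$, then $V$ is also infinite at the state after $D$. When $D$ ends after $k$ tosses, continue with a scheduler of expected runtime at least $2^k$. The total expected runtime is infinite. The converse is immediate. ∎

Fix a context $C$. A *context state* is a state whose location belongs to $C$, possibly the entry of a hole. Write $V_P(\sigma)$ for its value of $V$ in $C[P]$. A *first call* is a state at the entry of a hole that is reachable without previously entering a hole. Neither notion depends on what fills the holes.

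**Lemma 4.3.** *If $P,Q$ are fast and $\mathrm{wp}_P=\mathrm{wp}_Q$, there is a constant $K$ with $V_P(\sigma)\le K\,V_Q(\sigma)$ at every context state.*

*Proof.* Let $K\ge1$ bound the expected runtimes of $P$ and $Q$. Let $N$ count the steps of an execution, with each call to a hole counted as one step. Put $W_P(\sigma)=\sup_f\mathbb E_f[N]$. Then $W_P\le V_P\le KW_P$, and likewise for $Q$.

By monotone convergence, $W_P=\sup_nW_n$, where $W_n=\sup_f\mathbb E_f[\min(N,n)]$. We have $W_0=0$, and $W_n=0$ at terminal states. At an instruction of $C$, the value $W_{n+1}$ is one plus the maximum or weighted average of $W_n$ at the successors. At a hole with return location $\ell$, it is $1+\mathrm{wp}_P(W_n(\ell,\cdot))$. This recursion depends on $P$ only through $\mathrm{wp}_P$. Hence $W_P=W_Q$. ∎

**Lemma 4.4.** *Let $P,Q$ be any programs and $K\ge1$. Suppose every first call $\sigma$ is PAST in $C[P]$ and satisfies $V_P(\sigma)\le KV_Q(\sigma)$. If $C[Q]$ is PAST, so is $C[P]$.*

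*Proof.* Fix a scheduler for $C[P]$. Its expected runtime is $t_0+\sum_\nu p_\nu t_\nu$. Here $t_0$ is the expected time before a hole is entered, $\nu$ ranges over the nodes where one is first entered, $p_\nu$ is the probability of $\nu$, and $t_\nu$ is the expected runtime from $\nu$.

Each $t_\nu$ is finite and at most $K$ times the value of $V_Q$ at its state. So $C[Q]$ has a scheduler from that state with expected runtime at least $t_\nu/(2K)$. Use the given scheduler until the first call, and these schedulers afterwards. Since $C[Q]$ is PAST, $t_0+\sum_\nu p_\nu t_\nu/(2K)$ is finite. ∎

### Upper Bound

We have $P\preceq Q$ iff for every context text $C$, bias $\theta$, and scheduler $f$, there is a scheduler $f'$ such that
$$\mathrm{Time}(C[P],f)<\infty\quad\text{or}\quad\mathrm{Time}(C[Q],f')=\infty.$$
This condition is arithmetical in $\theta,f,f'$. So $\preceq$, $\equiv$, and $\mathsf{Dead}$ are $\Pi^1_2$.

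Now let $Q$ and $C$ be arbitrary. Apply Lemma 4.3 to $D$ and `skip` in the context $C[\,\cdot\,;Q]$. It follows that $V_{D;Q}$ and $V_Q$ agree up to a constant factor. In particular, $D;Q$ and $Q$ are BAST in the same contexts. By Lemma 4.2, a first call $\sigma$ is PAST in $C[D;Q]$ iff $V_Q(\sigma)<\infty$. Applying Lemma 4.4 in both directions gives
$$C[D;Q]\text{ is PAST}\iff C[Q]\text{ is PAST and }V_Q(\sigma)<\infty\text{ at every first call }\sigma.\tag{1}$$

Thus $Q\preceq D;Q$ always holds. Moreover, $Q\in\mathsf{Dead}_0$ iff, for every ordinary $C$, either $C[Q]$ is not PAST or $V_Q$ is finite at all first calls. The first alternative is $\Sigma^1_1$ and the second is arithmetical. Ordinary contexts are finite objects, so $\mathsf{Dead}_0$ is $\Sigma^1_1$.

### Lower Bound: From Contexts to Costs

One coin suffices to turn any cost into a runtime. The proof combines the classical idea of reading digits from a bias [6] with a device from [13], in which a program risks termination and later waits long enough to compensate.

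**Lemma 4.5.** *Fix $d$. There are a constant $c$ and a program $R$, using $\oplus_\theta$ but not $\square$, with the following property. For every cost $g$ there is a $\theta$ for which the expected runtime of $R$ on each input $z\in\mathbb N^d$ lies between $(g(z)+1)/c$ and $c(g(z)+1)$. If $g$ is computable and integer-valued, some program without $\oplus_\theta$ or $\square$ has expected runtime $\Theta(g(z)+1)$.*

*Proof.* Fix a computable injection $(z,k)\mapsto\langle z,k\rangle$ into the positive integers, where $k\ge1$. Put $b_{\langle z,k\rangle}=1$ if $2^k\le g(z)$, and let all other $b_j$ be 0. Set
$$\theta=\sum_{j\ge1}(1+b_j)4^{-j}.$$

The procedure $\mathrm{Guess}(z,k)$ computes $j=\langle z,k\rangle$ and tosses the $\theta$-coin $16^{j+1}4^k$ times. By Chebyshev's inequality, the observed frequency is within $4^{-j-1}$ of $\theta$, except with probability at most $4^{-k}$. Each choice of $b_1,\dots,b_j$ confines $\theta$ to a rational interval, and these intervals are at least $\frac23 4^{-j}$ apart. Guess returns the bit $b_j$ of the interval nearest the frequency. It always halts, and errs with probability at most $4^{-k}$.

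The program $R$ has three phases.

1. Draw $k\ge1$ with probability $2^{-k}$, computing $t=4^k$ along the way.
2. Run $\mathrm{Guess}(z,k)$. After each of its steps, toss a fair coin. Stop on tails, and double $t$ on heads.
3. If Guess returns 1, count $t$ down to zero.

The first two phases take constant expected time. A run of Guess with $m$ steps survives with probability $2^{-m}$ and multiplies $t$ by $2^m$. So the expected length of the countdown is
$$\sum_{k\ge1}2^k\Pr[\mathrm{Guess}(z,k)=1].$$
The terms with $2^k>g(z)$ contribute at most 1. The others contribute between $\frac34(g(z)-2)$ and $2g(z)$. This proves the bounds. For computable $g$, let Guess test $2^k\le g(z)$ directly. ∎

**Theorem 4.6.** *Let $P,Q$ be samplers with the same registers and $\mathrm{wp}_P=\mathrm{wp}_Q$. Then $P\preceq Q$ iff $\mathrm{Fin}(Q)\subseteq\mathrm{Fin}(P)$. More precisely:*

1. *If $g\in\mathrm{Fin}(Q)\setminus\mathrm{Fin}(P)$, there is a context $C$ such that $C[Q]$ is PAST and $C[P]$ is not. If $g$ is computable and integer-valued, $C$ can be ordinary.*
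2. *If $C[Q]$ is PAST and $C[P]$ is not, some $g\in\mathrm{Fin}(Q)\setminus\mathrm{Fin}(P)$ is lower semicomputable from the bias of $C$. No oracle is needed if $C$ is ordinary.*

*Proof.* For (1), follow the hole by the program of Lemma 4.5.

For (2), Lemmas 4.3 and 4.4 give a first call $\sigma$ that is not PAST in $C[P]$. It is reachable, so it is PAST in $C[Q]$. The two samplers have the same possible outcomes, because their transformers agree on indicator functions. For a possible outcome $z$, let $\sigma_z$ be the state at which this call returns. Put $g(z)=V_Q(\sigma_z)$, and put $g=0$ elsewhere.

Since $Q$ ends with $D$, Lemma 4.2 shows that $g$ is finite. Any scheduler for $Q$ can be continued after each outcome $z$ so as to spend expected time at least $g(z)/2$. Hence $g\in\mathrm{Fin}(Q)$.

A scheduler for $C[P]$ from $\sigma$ acts as some $f$ during this call. By Lemma 4.3, its expected runtime is at most $K+K\,\mathbb E^P_f[g]$. Hence $g\notin\mathrm{Fin}(P)$.

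Finally, the possible outcomes are enumerable, and $V_Q$ is a supremum over finite parts of execution trees. So $g$ is lower semicomputable from the bias. ∎

**Corollary 4.7.** *For a sampler $Q$, we have $\mathrm{Fin}(D;Q)=\mathrm{Bnd}(Q)$. Hence $Q\in\mathsf{Dead}$ iff $\mathrm{Fin}(Q)=\mathrm{Bnd}(Q)$.*

*Proof.* A scheduler for $D;Q$ is a sequence $(f_k)_{k\geq1}$ of schedulers for $Q$, with expected cost $\sum_k2^{-k}\mathbb E^Q_{f_k}[g]$. This is finite for all sequences iff $g\in\mathrm{Bnd}(Q)$. Apply Theorem 4.6. ∎

Thus the dead loop is harmless exactly when the schedulers of $Q$ satisfy a uniform boundedness principle.

### Lower Bound: Reduction

A *two-tape Büchi automaton* $\mathcal A$ has finitely many states, an initial state $s_0$, a set of accepting states, and transitions $(s,i,a,s')$. Such a transition reads $a\in\Gamma$ from tape $i\in\{1,2\}$. The language $L(\mathcal A)\subseteq\Gamma^\omega\times\Gamma^\omega$ consists of the pairs read by a run that visits accepting states infinitely often.

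We assume that every state has a transition, and that every run with infinitely many accepting visits reads infinitely much of both tapes. To arrange this, add a rejecting sink and a finite counter that waits in turn for a letter on tape 1, a letter on tape 2, and an accepting state.

Extend $\mathcal A$ to $\mathcal A^+$ with three new states $r,r_1,r_2$ and, for all $i$ and $a$, the transitions
$$(r,i,a,r),\qquad(r,i,a,r_i),\qquad(r_i,i,a,r_i).$$
*Mark* each accepting state $s$ of $\mathcal A$ with $I(s)=\{1,2\}$, and mark $r_i$ with $I(r_i)=\{i\}$. Let $H$ be the set of pairs of words with exactly one infinite component. The runs from $s_0$ or $r$ with infinitely many marked visits read exactly the pairs in $L(\mathcal A)\cup H$.

The printer $Q_{\mathcal A}$ has the following control graph. The variable `s` is part of its finite control.

```
put(i,a):  x_i := 10*x_i + a  ⊕½  goto fail
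fill(I):   repeat { goto ok  □  (choose i ∈ I, a ∈ Γ; put(i,a)) }

main:      fill({1,2})  □  s := s0  □  s := r
           repeat
               choose a transition (s,i,a,s') of A⁺
               put(i,a);  s := s'
               if s is marked:  fill(I(s))  ⊕½  skip
```

Within a bounded number of steps, the walk either ends or executes a `put`, which fails with probability $1/2$. So $Q_{\mathcal A}$ is fast, and its runtime has exponential tails uniformly over schedulers.

Let $Z=\Gamma^*\times\Gamma^*$, and write $|z|$ for the total length of $z\in Z$. For a cost $g$, put
$$h(z)=2^{-|z|}g(z).$$
Give the set of finite and infinite words the prefix metric. It is compact, and finite words are isolated. Call a pair $w$ of such words *singular for $g$* if $h$ is unbounded on the points of $Z$ in every neighbourhood of $w$. Singular pairs lie in $(\Gamma^\omega\times\Gamma^\omega)\cup H$. By compactness, one exists iff $h$ is unbounded.

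**Lemma 4.8.** *The transformer of $Q_{\mathcal A}$ does not depend on $\mathcal A$. For every cost $g$:*

1. *$g\in\mathrm{Bnd}(Q_{\mathcal A})$ iff no pair is singular for $g$;*
2. *$g\in\mathrm{Fin}(Q_{\mathcal A})$ iff no pair in $L(\mathcal A)\cup H$ is singular for $g$.*

*Proof.* Write $\delta_z$ for the point mass at $z$. A scheduler that starts with `fill` produces either $\delta_\bot$ or
$$\mu_z=2^{-|z|}\delta_z+(1-2^{-|z|})\delta_\bot,$$
and it can choose any $z\in Z$.

Every other scheduler determines a run of $\mathcal A^+$: the one followed when every `put` succeeds and every marked visit selects `skip`. At the $k$-th marked visit, for $k\ge1$, let $N_k\subseteq Z$ be the set of pairs obtained from the current output by extending the components in the mark.

In the `fill` entered there, the scheduler either never selects `ok` or aims for one $z_k\in N_k$. In the second case, this `fill` delivers $z_k$ with overall probability $2^{-k}2^{-|z_k|}$. All remaining probability goes to $\bot$. Conversely, every run and every choice of the $z_k$ arise from a scheduler.

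All output distributions are therefore mixtures of $\delta_\bot$ and the $\mu_z$, each of which is attainable for every $\mathcal A$. This proves the claim about transformers. It also shows that $g\in\mathrm{Bnd}(Q_{\mathcal A})$ iff $h$ is bounded, which gives (1).

For (2), a scheduler that starts with `fill` has finite expected cost. Any other scheduler has expected cost within $g(\bot)$ of
$$\sum_k2^{-k}h(z_k),\tag{2}$$
summed over those $k$ for which $z_k$ is defined. This is finite if the run has finitely many marked visits.

Otherwise the run reads some $w\in L(\mathcal A)\cup H$. Each $N_k$ is then the intersection of $Z$ with a neighbourhood of $w$, and every neighbourhood of $w$ contains $N_k$ for all large $k$. For $w\in H$, this holds because the finite component is complete at the first marked visit and is not in the mark.

If $w$ is not singular, the values $h(z_k)$ are bounded and (2) converges. If $w$ is singular, we can choose $z_k\in N_k$ with $h(z_k)\ge2^k$, and (2) diverges. ∎

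For $w=(w_1,w_2)\in\Gamma^\omega\times\Gamma^\omega$, let $g_w$ have value $8^n$ at $(w_1|n,w_2|n)$ for each $n$, and value 0 elsewhere. Its only singular pair is $w$.

**Theorem 4.9.** *For two-tape Büchi automata $\mathcal A,\mathcal B$,*
$$Q_{\mathcal A}\preceq Q_{\mathcal B}\iff L(\mathcal A)\subseteq L(\mathcal B),\qquad Q_{\mathcal A}\in\mathsf{Dead}\iff L(\mathcal A)=\Gamma^\omega\times\Gamma^\omega.$$

*Proof.* By Lemma 4.8, language inclusion gives $\mathrm{Fin}(Q_{\mathcal B})\subseteq\mathrm{Fin}(Q_{\mathcal A})$. If $w\in L(\mathcal A)\setminus L(\mathcal B)$, then $g_w$ refutes this inclusion. Theorem 4.6 gives the first equivalence.

If $\mathcal A$ accepts every pair, the two conditions in Lemma 4.8 coincide. If it rejects $w$, then $g_w\in\mathrm{Fin}(Q_{\mathcal A})\setminus\mathrm{Bnd}(Q_{\mathcal A})$. Corollary 4.7 gives the second equivalence. ∎

### Lower Bound: Hard Automata

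Finkel [8] proved that universality of two-tape Büchi automata is $\Pi^1_2$-complete. We also need to know which pairs are rejected, so we prove the following form of his result.

**Lemma 4.10.** *From a $\Pi^1_1$ class $A\subseteq2^\omega$, one can compute a two-tape Büchi automaton that rejects exactly the pairs $(\widehat\alpha,\widehat\alpha)$ with $\alpha\in A$. Here $\widehat\alpha\in\Gamma^\omega$ is a code for $\alpha$, and each of $\alpha,\widehat\alpha$ is computable from the other.*

*Proof.* Take $S$ from (R2). For binary words $u,v$ of equal length, let $M(u,v)$ say that $v=0^{\gamma_0}1\cdots0^{\gamma_{k-1}}1$ for some $k$ and $\gamma$, and that $S(u|j,\gamma|j)$ holds for all $j\le k$. Then
$$\alpha\notin A\iff\text{some }\beta\in2^\omega\text{ satisfies }M(\alpha|n,\beta|n)\text{ for infinitely many }n.\tag{3}$$

Number the binary words of each length by
$$\mathrm{pos}(\varepsilon)=0,\qquad\mathrm{pos}(vb)=2\bigl(2^{|v|}-1-\mathrm{pos}(v)\bigr)+b.$$
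This maps $\{0,1\}^n$ bijectively onto $\{0,\dots,2^n-1\}$. Let $\tau_n$ be the table of $2^n$ bits whose entry $\mathrm{pos}(v)$ is the truth value of $M(\alpha|n,v)$.

Consider a Turing machine that, for $n=0,1,\dots$, emits $\tau_n$, emits a separator, and guesses the next bit of $\alpha$. Simulate it in the usual way by a finite-control machine with a queue, which never dequeues from an empty queue. Emitted and guessed symbols are also enqueued, and are discarded when dequeued. The ten digits supply two table bits, a separator, two guess symbols, and five work symbols. Let $\widehat\alpha$ be the sequence of all symbols enqueued when the guesses are $\alpha$.

Our automaton is the union of three automata.

*The first* accepts iff the two tapes differ.

*The second* simulates the control of the queue machine. It dequeues by reading tape 2. It enqueues by reading tape 1 and checking the symbol. At a guess, either guess symbol passes the check and determines the branch. It accepts iff some check fails. On input $(w,w)$, the simulation is faithful until a check fails, since each symbol read on tape 2 was previously checked on tape 1. So it accepts $(w,w)$ iff $w$ is not a code.

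*The third* matters only on inputs $(\widehat\alpha,\widehat\alpha)$. It skips everything except table bits and separators, and guesses $\beta$. At stage $n$, one head has just read entry $\mathrm{pos}(\beta|n)$ of $\tau_n$, and the other is at the start of $\tau_{n+1}$. For stage 0, one head reads the single entry of $\tau_0$ and the other passes the first separator.

To advance, the first head reads the rest of $\tau_n$, while the second skips two entries for each entry read. The automaton guesses a bit $b$. The second head skips $b$ more entries and reads one, which is entry $\mathrm{pos}((\beta|n)b)$. The first head moves to the start of $\tau_{n+2}$, and the heads exchange roles. An accepting state is visited whenever the selected entry is 1. By (3), this automaton accepts $(\widehat\alpha,\widehat\alpha)$ iff $\alpha\notin A$. ∎

*Proof of Theorem 4.1.* Only hardness remains. Given uniformly $\Pi^1_1$ classes $A_e$, let $Q_e$ be the printer of the automaton from Lemma 4.10. By Theorem 4.9, $Q_e\in\mathsf{Dead}$ iff $A_e=\emptyset$. By (R1), $\mathsf{Dead}$ and $\equiv$ are $\Pi^1_2$-hard. So is $\preceq$, because $Q\preceq D;Q$ always holds.

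For a $\Sigma^1_1$ set $X$, let $A_e=\emptyset$ if $e\in X$, and $A_e=\{0^\omega\}$ otherwise. These classes are uniformly $\Pi^1_1$. If $e\in X$, then $Q_e\in\mathsf{Dead}\subseteq\mathsf{Dead}_0$. Otherwise the automaton rejects a computable pair $w$. The cost $g_w$ is then computable, and Theorem 4.6(1) with Corollary 4.7 gives an ordinary context separating $Q_e$ from $D;Q_e$. Hence $\mathsf{Dead}_0$ is $\Sigma^1_1$-hard. ∎

## 5 Limits of Proof Rules for Equivalence

### 5.1 Countable Certificates Do Not Suffice

A certificate for the rule of [13] consists of a countable ordinal, a rank function, and countably many real-valued functions on states. It can be coded by one element of $\mathbb N^\omega$, and its validity is $\Pi^1_1$. We allow considerably more.

**Definition 5.1.** A *rule with countable certificates* is a $\Sigma^1_2$ relation $\mathrm{Valid}(Q,c)$ between programs and elements $c\in\mathbb N^\omega$. It is *sound and complete* for a property if the programs with a valid certificate are exactly those with the property.

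Such certificates can contain ranks into any countable ordinal, supermartingales, couplings, and simulation relations. The premises may even assert that auxiliary programs are, or are not, PAST.

**Corollary 5.2.** *No rule with countable certificates is sound and complete for $\mathsf{Dead}$, even on two-register printers. For $\mathsf{Dead}_0$, the same holds for rules with hyperarithmetical certificates and $\Pi^1_1$ validity.*

*Proof.* A rule of the first kind proves a $\Sigma^1_2$ set. By (R4), a rule of the second kind proves a $\Pi^1_1$ set. Apply Theorem 4.1 and (R1). ∎

### 5.2 Probabilities Cannot Be Compiled Away

Consider non-probabilistic while programs with an assignment that chooses any natural number [2]. Write $P\approx Q$ if, in every context of that language, $P$ can diverge exactly when $Q$ can.

**Corollary 5.3.** *There is no computable translation $\mathrm{tr}$ into this language such that $P\equiv Q\iff\mathrm{tr}(P)\approx\mathrm{tr}(Q)$.*

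*Proof.* We claim that $P\approx Q$ iff, from each valuation of their variables, either both can diverge, or neither can and they have the same final valuations.

For necessity, a context can set the valuation, run the hole, and optionally loop on a specified result. For sufficiency, copy an infinite run of $C[P]$ into $C[Q]$ call by call. This either continues forever or reaches a call from which both programs can diverge. The other direction is symmetric.

Thus $\approx$ is arithmetical in a $\Sigma^1_1$ set, and hence $\Delta^1_2$. The $\Pi^1_2$-complete relation $\equiv$ cannot reduce to it. ∎

The same proof applies if the target contexts may consult arbitrary oracles. Giving them as much information as a real coin therefore does not help.

### 5.3 All the Way through $\Delta^1_2$

We can also determine how complicated a separating coin must be.

**Theorem 5.4.** *If $P\not\equiv Q$, some context with a $\Delta^1_2$ bias separates them. Conversely, for every $\Delta^1_2$ set $X\subseteq\mathbb N$, there is a two-register printer $Q\notin\mathsf{Dead}$ such that $X$ is arithmetical in the bias of every context separating $Q$ from $D;Q$.*

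Here an ordinary context counts as having bias $1/2$.

*Proof.* The separating biases form a $\Sigma^1_2$ class, so the first claim follows from (R3).

If $X$ is $\Delta^1_2$, then $\{X\}$ is $\Sigma^1_2$, and so is the projection of a $\Pi^1_1$ class. By (R3), there is an $\alpha$ computing $X$ such that $\{\alpha\}$ is $\Pi^1_1$. Apply Lemma 4.10 to $\{\alpha\}$, and let $Q$ be the resulting printer. By Theorem 4.9, $Q\notin\mathsf{Dead}$.

Take a separating context with bias $\theta$. By (1), Theorem 4.6(2), and Corollary 4.7, it yields a cost $g\in\mathrm{Fin}(Q)\setminus\mathrm{Bnd}(Q)$ that is lower semicomputable from $\theta$. By Lemma 4.8, its unique singular pair is $(\widehat\alpha,\widehat\alpha)$. The pairs extending $(u,u)$ form a compact open set. So $u$ is a prefix of $\widehat\alpha$ iff $h$ is unbounded on that set. This defines $\widehat\alpha$, and hence $X$, arithmetically in $\theta$. ∎

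For example, take $X$ to be $\Pi^1_1$-complete. We obtain two inequivalent programs with finite control that no context with a hyperarithmetical bias can separate.

### 5.4 Two Registers Are Necessary

**Theorem 5.5.** *The set of one-register printers in $\mathsf{Dead}$ is arithmetical.*

With one register, a cost in $\mathrm{Fin}(Q)\setminus\mathrm{Bnd}(Q)$ can be concentrated along one infinite word. Only finitely many configurations correspond to each prefix of that word. Ramsey's theorem then breaks the cost into finite blocks that can be found independently and concatenated. Appendix A gives the proof.

## 6 Related Work

*Probabilistic termination.* Bournez and Garnier [5] studied proof methods for PAST. Kaminski, Katoen, and Matheja [10] classified termination problems without nondeterminism. Our starting point is the work of Majumdar and Sathiyanarayana [13], who later gave complete rules for AST [14]. We reuse their compensation device in Lemma 4.5 and their method of repeatedly extending finite execution trees in Appendix A.

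*Compositionality.* It is known that PAST behaves poorly under composition [7, 11]. The closest result is due to Kassing and Giesl [12]. They show that PAST of a probabilistic rewrite system can be destroyed by extending its signature. They also show that PAST coincides with its bounded variant for finite systems with a symbol of arity at least two. Lemma 4.2 is an imperative form of this phenomenon, and we do not claim it as new. The same argument makes PAST equal to BAST when schedulers may randomize, so our results depend on the deterministic schedulers of [13].

Aguirre and Birkedal [1] study contextual equivalence with both kinds of choice, observing termination probabilities. We know of no earlier complexity classification for equivalence observed through PAST.

*Complexity.* Verification against nondeterministic specifications of infinite behaviour can be $\Pi^1_2$-complete [17]. Finkel [8] proved this degree of hardness for two-tape automata, and Lemma 4.10 adapts his result to our needs. Our contribution is to expose such infinite behaviour through the expected runtime of programs with finite outputs.

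There is also a precedent in descriptive set theory. Tallness of $F_\sigma$ ideals is $\boldsymbol\Pi^1_2$-complete, as shown by Grebík and Hrušák [9] following Becker, Kahane, and Louveau [4]. Tallness asks whether every infinite set meets some member of a compact family infinitely often. Lemma 4.8 uses a weighted form of this pattern, with schedulers as the compact family.

## 7 Conclusions

The $\Pi^1_1$ theory of PAST does not extend from closed programs to program equivalence. With one real coin in the context, equivalence is $\Pi^1_2$-complete, even for removing a dead loop from a two-register printer. This excludes complete rules with countable certificates and computable, fully abstract translations into unbounded nondeterminism. With ordinary contexts, the dead-loop problem is $\Sigma^1_1$-complete. For one-register printers we proved an arithmetical upper bound for $\mathsf{Dead}$, and we leave its exact level open.

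## A Proof of Theorem 5.5

Fix a one-register printer $Q$ with initial control node $q_0$. A *configuration* $(q,v)$ consists of a control node and the word printed so far. Bounded changes to a cost do not affect membership in $\mathrm{Fin}(Q)$ or $\mathrm{Bnd}(Q)$. We therefore give $\bot$ cost zero.

Consider an execution tree started at a control node $q$. For a nonempty word $u$, a *$u$-exit* is a node reached by the assignment that completes the printing of $u$. Write $q\xrightarrow{u}q'$ if some such tree has a $u$-exit with control node $q'$. We say that an exit is *in* a set of control nodes if its control node belongs to that set.

A *type* consists of a nonempty word $u_0$, the set $T=\{q\mid q_0\xrightarrow{u_0}q\}$, a subset $U\subseteq T$, and a transitive relation $\rhd$ on $T$, such that:

* every $q'\in T$ has some $q\rhd q'$;
* if $q\rhd q'$ and $q'\in U$, then $q\in U$;
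* the number of $u_0$-exits in $U$ is bounded over all schedulers from $q_0$.

An *$m$-block* for this type consists of a nonempty word $u$ and a finitely supported rational cost $c$ that vanishes on all words with prefix $u$. The *gain* of a scheduler from $q$ is its expected cost under $c$, starting with an empty word. We require:

* **(B1)** For $q\in T$, we have $q\xrightarrow{u}q'$ iff $q\rhd q'$.
* **(B2)** The number of $u$-exits in $U$ is bounded over all schedulers starting in $T$.
* **(B3)** Every scheduler starting in $T\setminus U$ has gain at most 1.
* **(B4)** If a scheduler from $q\in T$ has a $u$-exit at some $q'\rhd q$, then it has gain at most 1 and no other $u$-exit in $U$.
* **(B5)** Some scheduler starting in $T$ has gain greater than $m$.

If a gain or a number of exits exceeds a given bound, a finite part of the execution tree shows this. So being a type or an $m$-block is arithmetical, as is being fast. By Corollary 4.7, the theorem follows from the next lemma.

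**Lemma A.1.** *$\mathrm{Fin}(Q)\ne\mathrm{Bnd}(Q)$ iff some type has an $m$-block for every $m\in\mathbb N$.*

*Proof.* **From blocks to a cost.** We choose blocks $(u_k,c_k)$ for $k\ge1$ inductively. Put $w_k=u_0\cdots u_{k-1}$. By (B1) and the definition of a type, the control nodes of $w_k$-exits are exactly those in $T$. Choose $p_k>0$ such that each can be reached along a path of probability at least $p_k$. Let $(u_k,c_k)$ be an $m$-block with $m\ge4^k/p_k$.

Put $g(w_kv)=2^{-k}c_k(v)$ for $v$ in the support of $c_k$, and put $g=0$ elsewhere. These parts have disjoint supports. By (B5), for each $k$ some scheduler has expected cost at least $2^k$. So $g\notin\mathrm{Bnd}(Q)$.

Suppose some scheduler has infinite expected cost. Call its $w_k$-exits the nodes of *level* $k$. The *yield* of a node is the conditional expected cost below it. A level node outside $U$ has no later level nodes in $U$ below it. By (B3), its yield is at most $\sum_j2^{-j}\le1$.

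Only finitely many nodes of level 1 are in $U$, so one of them has infinite yield. By (B2) and the boundedness of each $c_k$, a level-$k$ node of infinite yield has a level-$(k+1)$ descendant of infinite yield. We obtain a branch of such nodes $\nu_1,\nu_2,\dots$, with control nodes $q_1\rhd q_2\rhd\cdots$ in $U$.

There is a $k_0$ such that every $q_k$ with $k\ge k_0$ recurs infinitely often. Transitivity then gives $q_{k+1}\rhd q_k$ for these $k$. By (B4), the gain from $\nu_k$ in block $k$ is at most 1, and $\nu_{k+1}$ is its only exit in $U$. Together with (B3), this bounds by 1 the gain from every level node below $\nu_{k_0}$. So $\nu_{k_0}$ has yield at most 1, a contradiction. Hence $g\in\mathrm{Fin}(Q)$.

**From a cost to blocks.** Let $g\in\mathrm{Fin}(Q)\setminus\mathrm{Bnd}(Q)$. Rounding down, assume that $g$ is integer-valued. The *value* of a configuration is the supremum of its expected costs under $g$.

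Let $g^v$ be the restriction of $g$ to words with prefix $v$. It differs from $\sum_{a\in\Gamma}g^{va}$ at only one word. So there is an infinite word $x$ with $g^{x|n}\notin\mathrm{Bnd}(Q)$ for all $n$.

For $n\ge1$, put $T_n=\{q\mid q_0\xrightarrow{x|n}q\}$. Let $U_n$ contain those $q\in T_n$ for which $(q,x|n)$ has infinite value. By the choice of $x$, this set is nonempty.

Write $x[n,n')$ for the segment between the prefixes of lengths $n<n'$. Colour this pair by $T_n$, $U_n$, and the relation $\xrightarrow{x[n,n')}$ on sources in $T_n$. Ramsey's theorem gives $n_0<n_1<\cdots$ on which the colour is a constant $(T,U,\rhd)$. The relation $\rhd$ is transitive and satisfies the first two conditions on types.

*Claim 1.* Starting from $(q_0,\varepsilon)$ or from $(q,x|n_i)$ with $q\in T$, the number of exits in $U$ at a fixed later prefix $x|n_j$ is bounded over schedulers.

Let $s$ be the number of configurations whose word is a prefix of $x|n_j$. Suppose a tree has more than $2^s$ such exits. Then some path has more than $s$ nodes at which both children lead to such exits. Two of these nodes have the same configuration. A scheduler can repeat the path between them forever, each time directing the other child of the first node to an exit. This gives infinitely many exits of infinite value. Continue below each with expected cost at least the reciprocal of its probability. The total is infinite, contradicting $g\in\mathrm{Fin}(Q)$.

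For $q\rhd q$, consider the finite initial parts of execution trees from $(q,x|n_i)$ that have a leaf $(q,x|n_j)$ for some $j>i$. Let $b_i(q)$ be the supremum of the expected costs collected in these parts.

*Claim 2.* $b_i(q)$ is finite for all large $i$.

Otherwise, from any $(q,x|n_j)$ we can reach a later $(q,x|n_i)$ with $b_i(q)=\infty$. There we attach a finite part that adds at least 1 to the overall expected cost and has another such leaf. Repeating this gives infinite expected cost, again a contradiction.

Fix an $i$ for which all the $b_i(q)$ are finite, and put $u_0=x|n_i$. By Claim 1, we have a type. Choose an integer $b\ge1$ that bounds these $b_i(q)$ and the values of $(q,u_0)$ for $q\in T\setminus U$.

Given $m$, take $q\in U$. Some scheduler from $(q,u_0)$ collects expected cost greater than $bm$ on outcomes $u_0v$ with $v$ in a finite set $Y$. Choose $j>i$ such that $u=x[n_i,n_j)$ is longer than every word in $Y$. Put $c(v)=g(u_0v)/b$ on $Y$, and $c=0$ elsewhere. Conditions (B1), (B3), and (B5) hold by construction. Claim 1 gives (B2).

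For (B4), suppose a scheduler from some $q\in T$ has a $u$-exit at $q'\rhd q$. Then $q\rhd q$. Change the scheduler below that exit so that it reaches $(q,x|n_{j+1})$. This does not change its gain. Every finite portion of the gain is collected in one of the finite parts defining $b_i(q)$. So the gain is at most $b_i(q)/b\le1$. If there were another exit in $U$, changing the scheduler below it would make $b_i(q)$ infinite. Thus $(u,c)$ is an $m$-block. ∎
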